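# On the Complexity of Statistical Reasoning about Small Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kilian and Naor showed that it is NP-hard to tell consistent statistics from statistics that are far from consistent. We ask how much of this hardness remains when the statistics are the exact $k$-wise frequencies of $N$ individuals with Boolean attributes, for a fixed $k\ge2$.

Consistency checking and inference can then be done in time $\exp(O(N^{1/\lfloor k/2\rfloor}))$ times a polynomial in the input length. Our main result is that, under the Exponential Time Hypothesis (ETH), the power $1/\lfloor k/2\rfloor$ is optimal whenever $k\equiv2,3\pmod 4$. Each smaller power is ruled out even when the inconsistent instances are off by a constant. For the other values of $k$, our lower bound has the power $1/(\lfloor k/2\rfloor+1)$.

The proof constructs zero-knowledge PCP's whose prover tosses very few coins. For $k\equiv2,3\pmod4$, they hide a satisfying assignment of an $m$-clause formula perfectly from $k$ probes with $(\lfloor k/2\rfloor+\theta)\log_2m+O(1)$ coins, for any $\theta>0$. Under ETH the coefficient $\lfloor k/2\rfloor$ cannot be lowered.

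## 1 Introduction

### 1.1 Statistics of a population

A survey asks $N$ people $n$ yes/no questions. For every set of at most $k$ questions, it publishes how often each pattern of answers occurred. A reader may want to check that the tables are consistent, or to learn what they imply about an event that was not tabulated.

Both tasks are NP-hard. However, the distributions behind the known hardness proofs have far more sample points than variables, while a survey may have many questions and few respondents. We study the cost of these tasks as a function of $N$.

### 1.2 Previous work

Checking the consistency of pairwise Boolean statistics is NP-hard [15, 21]. Kilian and Naor [14] used zero-knowledge PCP's [7] to prove hardness with a constant gap, even when all pairwise statistics are given. They also proved it hard to approximate the range of probabilities that the statistics leave open for an event. Related results concern contingency tables [5] and itemset frequencies [24]. We know of no work that determines the dependence on $N$.

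Existing tools give weaker bounds than ours. Koller and Megiddo [15] showed that consistent constraints can be met on a sample space with about one point per constraint. For a linear-size reduction from $m$-clause formulas, this gives $O(m^k)$ points, and so a lower bound of $\exp(\Omega(N^{1/k}))$ under ETH for weighted populations. Sample spaces that are uniform on prescribed neighborhoods [23] give $O(m^{k-1})$ points, as we check in Section 3.

We reduce this to about $m^{\lfloor k/2\rfloor}$ when $\lfloor k/2\rfloor$ is odd. That many points are needed merely to generate $m$ unbiased $k$-wise independent bits [1, 4].

Recent zero-knowledge PCP's [10, 20] tolerate many more probes than ours, and the latter have quasilinear length. For the related notion of a private circuit, $O(k\log(km))$ coins are known to suffice against $k$ probes [9]. Our concern is the coefficient of $\log m$, since it is the exponent of the population size.

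### 1.3 Consistency and probability intervals for small populations

Throughout, $k\ge2$ is fixed, implicit constants may depend on $k$, and

$$d=\lfloor k/2\rfloor,\qquad D=2\lfloor k/4\rfloor+1 .$$

Thus $D=d$ if $k\equiv2,3\pmod4$, and $D=d+1$ otherwise.

**Definition 1** A set $S$ of *$k$-wise statistics* on Boolean variables $X_1,\dots,X_n$ assigns a rational probability to every conjunction of at most $k$ literals on distinct variables. It is *consistent* if some probability measure has these probabilities. It is *$\epsilon$-inconsistent* if every measure misses one of them by more than $\epsilon$. The *probability interval* of an event is the set of its probabilities under the measures that satisfy $S$.

**Definition 2** A *population of size $N$* is a list of $N$ assignments, called *rows*, with repetitions allowed. We say that $S$ is *$N$-realizable* if the uniform measure on such a list satisfies $S$.

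Algorithms are deterministic. We use ETH in the form given by the sparsification lemma [11]: for some $c>0$, 3SAT with $m$ clauses cannot be decided in time $O(2^{cm})$. Our main result is the following.

**Theorem 1** Assume ETH, and consider algorithms that are given $N$ and $k$-wise statistics $S$.

(a) For some constant $C$, no algorithm distinguishes $N$-realizable $S$ from inconsistent $S$ in time $2^{N^{1/D}/(\log N)^C}\,\mathrm{poly}(|S|)$. For $k\le4$, none does so in time $2^{o(N^{1/D})}\,\mathrm{poly}(|S|)$.

(b) For every $\theta>0$ there is an $\epsilon>0$ such that no algorithm distinguishes $N$-realizable $S$ from $\epsilon$-inconsistent $S$ in time $2^{O(N^{1/D-\theta})}\,\mathrm{poly}(|S|)$.

When $k\equiv2,3\pmod4$, the power of $N$ cannot be raised.

**Theorem 2** There is an algorithm that, given $N$ and $k$-wise statistics $S$, runs in time $2^{O(N^{1/d})}\,\mathrm{poly}(|S|)$ and does one of the following.

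- It reports, correctly, that no measure on at most $N$ points satisfies $S$.
- It lists $2^{O(N^{1/d})}$ assignments that include the support of every measure satisfying $S$, and decides whether $S$ is consistent. It also computes the probability interval of any given polynomial-time testable event.

So under ETH, pairwise and 3-wise statistics take time $2^{\Theta(N)}$, and 6-wise and 7-wise statistics take time $2^{\tilde\Theta(N^{1/3})}$, up to polynomial factors. For $k\equiv0,1\pmod4$ our bounds do not meet: the power lies between $1/(d+1)$ and $1/d$.

Inference is just as hard, even for someone who holds the raw data.

**Theorem 3** Assume ETH. The time bounds of Theorem 1(a) are also impossible for the following problem. The input is a population of size $N$, its $k$-wise statistics $S$, and an event that specifies the parity of at most $3k$ variables. The task is to tell whether the probability interval of the event is $[0,0]$ or $[0,1]$.

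### 1.4 Techniques used

We take from [14] the idea of reading statistics off a zero-knowledge simulator. The individuals are the proofs that the prover might write, so a prover with $\rho$ coins gives a population of size $2^\rho$.

Our PCP's have polynomial length and a polynomial-time verifier with $O(\log m)$ coins. As in [14], completeness may be imperfect. There are constants $\alpha<\beta$ such that the honest prover is accepted with probability at least $\beta$, and no proof of an unsatisfiable formula is accepted with probability above $\alpha$. A PCP is *$k$-zero-knowledge* if the distribution of any $k$ bits of the honest proof can be computed exactly from the formula in polynomial time.

**Theorem 4**

(a) For every $\theta>0$, 3SAT has a $k$-zero-knowledge PCP whose verifier reads at most $k$ bits and whose prover tosses at most $(D+\theta)\log_2m+O(1)$ coins on formulas with $m$ clauses.

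(b) Under ETH, the prover of any $k$-zero-knowledge PCP for 3SAT needs at least $d\log_2m-O(1)$ coins for infinitely many $m$.

The main new ingredient is Lemma 9. It gives a Goppa-type code with redundancy of the same order as a BCH code, whose coordinates fall into short blocks. The syndromes of the blocks depend affinely on a label.

### 1.5 Intuition

Suppose we want to reveal the average of $w(a)w(b)$ for each edge $ab$ of a sparse graph, and to hide the other products of the secret signs $w(a)$. A dual BCH code supplies $k$-wise independent masks from $O(m^d)$ sample points, but these masks hide everything. They must cancel on the edges and nowhere else. Imposing this greedily costs $m^{k-1}$ points.

Take $k=7$. The BCH masks are random characters evaluated at the vectors $(1,x,x^3,x^5)$, over a field of characteristic two. The vectors for $x$ and $x+1$ add up to

$$(0,\ 1,\ u+1,\ u^2+u+1),\qquad u=x^2+x,$$

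which is an affine function of $u$ over $\mathbb F_2$.

Give each vertex such a pair of variables, and multiply one of them by the secret sign. The mask on the four variables of an edge then depends only on the sum of the two labels $u$. If the edges use few distinct sums, we can afford to publish the mask for each sum, split among three new variables.

Seven probes now uncover one edge. Two edges with the same sum have the same mask, but comparing them takes eight probes. Section 4 carries out this plan for general $k$ and shows that nothing else leaks.

**Outline of the paper**

Section 2 reduces the hardness results to the construction of an encoding. Section 3 gives a first encoding from standard tools. Section 4 shrinks its population. Section 5 gives the algorithm and treats probability intervals.

## 2 Zero-knowledge encodings and consistency checking

Boolean variables take the values $\pm1$ unless we say otherwise, and $X_T=\prod_{i\in T}X_i$. For a multilinear polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients.

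A *formula* is a CNF with at most three literals per clause, on distinct variables. Each variable occurs in at least one and at most $\Delta$ clauses, for a constant $\Delta$. Any 3SAT instance can be put in this form with a linear increase in size.

**Definition 3** A *$k$-encoding of size $N$* of a formula $\varphi$ consists of variables $X_1,\dots,X_n$, numbers $S[T]$ for $|T|\le k$, a polynomial $Q$ of degree at most $k$ with coefficients in $\frac14\mathbb Z$, and a monomial $\chi_x$ of degree at most $3k$ for each variable $x$ of $\varphi$. A row $X$ *decodes* to the assignment given by $(-1)^x=\chi_x(X)$. We require two properties.

**(soundness)** For every row $X$, the value $Q(X)$ is at least the number of clauses violated by its decoding.

**(completeness and zero-knowledge)** From any satisfying assignment one can build, in polynomial time, a population of size $N$ in which $\mathbb E[X_T]=S[T]$ for all $|T|\le k$. Each of its rows has $Q=0$ and decodes to that assignment.

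**Theorem 5** Given a formula with $m$ clauses and an integer $1\le s\le\log_2m$, one can compute in polynomial time a $k$-encoding with

$$N\le m^{D+O(1/s)}(\log m)^{O(1)},\qquad \|Q\|=O(ms).$$

For $k\le4$ one can achieve $N=O(m^D)$ and $\|Q\|=O(m)$. In both cases $N$ is a power of two.

We prove this in Sections 3 and 4, and first draw its consequences. The next lemma adapts Lemmas 7 and 8 of [14].

**Lemma 6** From a $k$-encoding of $\varphi$ of size $N$ one can compute $k$-wise statistics $S$ with the following properties. If $\varphi$ is satisfiable, then $S$ is $N$-realizable. If every assignment violates at least $v\ge1$ clauses, then $S$ is $\epsilon$-inconsistent for $\epsilon=v/(2^{k+1}\|Q\|)$.

**Proof:** Give the event $(X_i=b_i\text{ for }i\in T)$ the probability $2^{-|T|}\sum_{T'\subseteq T}b_{T'}S[T']$. Define $S[Q]$ by linearity. If $\varphi$ is satisfiable, these are the statistics of the promised population. In particular, $S[\emptyset]=1$, $S[Q]=0$, and all the probabilities lie in $[0,1]$.

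If one of these three conditions fails, we instead output the statistics that give every event probability $0$. They are $\epsilon$-inconsistent, since $v\le\|Q\|$ implies $\epsilon<1/2$.

Otherwise, a measure within $\epsilon$ of $S$ has $|\mathbb E[X_T]-S[T]|\le2^k\epsilon$ for all $|T|\le k$. Then $v\le\mathbb E[Q]\le2^k\epsilon\|Q\|=v/2$, a contradiction. □

We use the quasilinear PCP theorem of Dinur [6], which builds on [3], together with the degree reduction of [19]. It states that, for some $\gamma>0$, a polynomial-time map takes 3SAT instances with $m$ clauses to formulas with $m(\log m)^{O(1)}$ clauses. Satisfiable instances go to satisfiable formulas. Unsatisfiable instances go to formulas in which every assignment violates a $\gamma$ fraction of the clauses.

**Proof of Theorem 1:** For (a), apply Theorem 5 with $s=\lfloor\log_2m\rfloor$, and Lemma 6 with $v=1$. Then $N\le m^D(\log m)^{O(1)}$, and $N=O(m^D)$ if $k\le4$. For large enough $C$, the stated running times would decide 3SAT in time $2^{o(m)}$.

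For (b), apply the PCP theorem first and let $s$ be a constant. Lemma 6 gives $\epsilon=\Omega(\gamma/s)$. If $s$ is large enough in terms of $\theta$, then $N^{1/D-\theta}=o(m)$. □

**Proof of Theorem 4(a):** Use the same encoding as in Theorem 1(b). The prover outputs a random row of the population. This takes $\log_2N$ coins, which is within the stated bound when $s$ is a large constant.

Write $4Q$ as a sum of $4\|Q\|$ signed monomials, and pad with zero terms until the number $R$ of terms is a power of two. The verifier evaluates a random term. It accepts on $-1$, rejects on $+1$, and tosses a coin on $0$. It thus accepts $X$ with probability $\frac12-2Q(X)/R$. This is $\frac12$ for honest proofs, and at most $\frac12-\Omega(\gamma/s)$ when the formula is unsatisfiable. □

## 3 Row-and-column tableaux

We need a zero-knowledge proof of linear size. The one below is a simple substitute for the randomizing tableaux of [7, 13], and uses additive secret sharing in the standard way.

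**Lemma 7** A formula with $m$ clauses has a polynomial-time computable $k$-encoding with $O(m)$ variables and size $O(m^{k-1})$. Its decoding monomials have degree $k+1$. Moreover:

1. $Q$ is quadratic, $\|Q\|=O(m)$, and the graph $H$ of its quadratic terms has bounded degree.
2. From any satisfying assignment one can also build a population of $O(1)$ rows that has the moments $S[T]$ for every single variable and every edge $T$ of $H$. Its rows have $Q=0$ and decode to that assignment.

Both population sizes are powers of two and do not depend on the assignment.

**Proof:** *The tableaux.* Work over $\mathbb F_2$. Split each variable into uniformly random shares, $x=x_1+\dots+x_{k+1}$. The indicator that a clause is violated is a product of at most three factors of the form $x$ or $x+1$. Absorb each constant into the first share and expand. The indicator becomes a sum $\sum_jP_j$ of $O(1)$ products, each involving one share of each variable of the clause.

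For a satisfied clause, the vector $(P_j)_j$ has even weight. The prover writes it as a sum of $k+1$ vectors of even weight, chosen uniformly subject to this sum. These are the rows of the clause's tableau.

The proof has three kinds of *symbols*.

- A *share symbol* holds one share.
- A *row symbol* holds one row of a tableau. Its legal values are the vectors of even weight.
- A *column symbol* holds column $j$ of a tableau and the shares used by $P_j$. Its legal values are those in which the column sums to $P_j$.

For each symbol $\sigma$ and legal value $a$, introduce an indicator $I_{\sigma,a}\in\{0,1\}$. The variables of the encoding are the signs $1-2I_{\sigma,a}$. We decode $x$ as the parity of the indicators $I_{x_i,1}$.

*Soundness.* Consider a column symbol together with either a row symbol of the same tableau or the symbol of a share that the column holds. Call values for these two symbols *conflicting* if they disagree on their common bit. Let $Q$ be the multilinear form, in the signs, of

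$$\Delta\Big(\sum_\sigma\big(1-\sum_aI_{\sigma,a}\big)^2+\sum_{\text{conflicts}}I_{\sigma,a}I_{\sigma',a'}\Big).$$

Property 1 is immediate.

Suppose that the symbols of a clause, and the share symbols of its variables, each have exactly one value, and that the columns of the clause are in no conflict. Summing the tableau by rows and by columns gives $\sum_jP_j=0$, so the decoding satisfies the clause. Each summand inside the parentheses is a nonnegative integer and concerns at most $\Delta$ clauses. Soundness follows. Every honest proof has $Q=0$.

*Zero-knowledge.* Fix at most $k$ symbols. They hold at most $k$ shares of any variable, so the distinct shares that they hold are independent and uniform.

In each tableau, choose a row that is not one of the fixed symbols. Given all the shares, the other $k$ rows are independent uniform vectors of even weight. An entry of the chosen row is seen only in a column symbol. There it is determined by the other rows and by the shares held in that symbol. This describes the joint distribution without using the assignment, and it determines $S[T]$ for $|T|\le k$.

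*The sample space.* The prover tosses $O(1)$ coins per variable and per clause. The *scope* of a clause consists of its own coins and those of its variables. Each coin lies in at most $\Delta$ scopes. Each symbol, and each monomial of $Q$, depends only on the coins of a single scope.

Fix $\ell\ge1$. We assign binary vectors to the coins, one at a time, so that the vectors in any union of $\ell$ scopes are linearly independent. A coin lies in at most $\Delta m^{\ell-1}$ such unions, and each union excludes $O(1)$ vectors. A vector space of size $O(m^{\ell-1})$ therefore suffices.

Evaluating a random linear functional on these vectors gives coins that are uniform on every union of $\ell$ scopes. Taking $\ell=k$ gives the encoding. Taking $\ell=1$ gives Property 2. □

Since $k-1=D$ for $k=2$ and $k=4$, this proves Theorem 5 for those values.

For $k=3$, start from the 2-encoding, with variables $y_a$. Add a uniform sign $Y_0$ and put $Y_a=Y_0y_a$. All odd moments of the $Y$'s vanish, and their second moments are known. Substituting $Y_0Y_a$ for $y_a$ in $Q$ and in the decoding monomials gives a 3-encoding of twice the size.

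## 4 Zero-knowledge with few coins

Now let $k\ge5$, and put

$$h=\lfloor k/4\rfloor+1,\qquad f=k-2h .$$

Then $k<4h$, $f\ge1$ and $D=2h-1$.

We start from the **2**-encoding of Lemma 7. Write $y_a$ for its variables, $Q_0$ for its polynomial and $H$ for its graph. We use only the constant-size population of Property 2.

### 4.1 Laying out the graph

**Definition 4** A *layout* of a graph gives each node $\nu$ a color $c(\nu)$ and a position $p(\nu)$ in a binary vector space. The *type* of a pair of nodes is $(\{c(\nu),c(\nu')\},\,p(\nu)+p(\nu'))$. We require that

1. adjacent nodes have different colors;
2. nodes of the same color have different positions;
3. every pair of nodes with the same type as an edge is itself an edge.

Routing networks are a familiar way to impose structure on a PCP [22]. We use the classical rearrangement theorem [2]: every permutation of a product of $s$ finite sets is a composition of $2s-1$ permutations, each of which changes only one specified coordinate. The decomposition can be found in polynomial time.

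**Lemma 8** Let $\Gamma$ be obtained by inserting $2s$ nodes into each edge of $H$. In polynomial time one can find a layout of $\Gamma$ in $\mathbb F_2^r$, where $2^r=O(m)$, with $O(sm^{2/s})$ colors and edge types.

**Proof:** Give the vertices of $H$ distinct positions and a common color. Split the $r$ coordinates into $s$ groups of size at most $\lceil r/s\rceil$. Partition the edges of $H$ into $O(1)$ matchings.

For each matching $\mu$, take the permutation of $\mathbb F_2^r$ that swaps the ends of each of its edges. Write it as $\sigma_{2s-1}\cdots\sigma_1$, where each factor changes one group of coordinates. Replace an edge $ab$ of $\mu$, oriented arbitrarily, by the path

$$a,\ \nu_0,\ \dots,\ \nu_{2s-1},\ b,\qquad p(\nu_i)=\sigma_i\cdots\sigma_1(p(a)).$$

Thus $p(\nu_0)=p(a)$ and $p(\nu_{2s-1})=p(b)$. Color $\nu_i$ by $(\mu,i,e)$, where $e$ is the offset from its position to that of the next node.

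For fixed $\mu$ and $i$ the positions are distinct, and $e$ takes at most $2^{\lceil r/s\rceil}$ values. This gives conditions 1 and 2, and the bound on colors and types.

For condition 3, a node of color $(\mu,i,e)$ with $i<2s-1$ is adjacent to the only node of layer $(\mu,i+1)$ at offset $e$ from it. Likewise, a first or last node is adjacent to the only vertex of $H$ that has its position. □

Extend each row of the small population to $\Gamma$ by copying $y_a$ to all of $\nu_0,\dots,\nu_{2s-1}$. Let $w$ be a random extended row. We know $\mathbb E[w(\nu)]$ for each node and $\mathbb E[w(\nu)w(\nu')]$ for each edge, without knowing the assignment.

Obtain $Q_1$ from $Q_0$ by replacing each term $\omega\,y_ay_b$ with

$$\omega\,y_{\nu_{2s-1}}y_b+|\omega|\sum(1-y_\nu y_{\nu'}),$$

where the sum is over the other edges of the path. Since $1-y_\nu y_{\nu'}=|y_\nu-y_{\nu'}|$, the triangle inequality gives $Q_1\ge Q_0$ everywhere. Also $Q_1(w)=0$ and $\|Q_1\|=O(ms)$.

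### 4.2 A code with affine blocks

Let $F$ be a field of size $q$, a sufficiently large power of two. Sort the $\binom qh$ monic polynomials of degree $h$ with distinct roots in $F$ by their nonconstant coefficients. There are at most $q^{h-1}$ classes. Hence there is a monic $\pi\in F[t]$ of degree $h$ such that

$$U=\{u\in F:\ \pi+u\text{ has }h\text{ distinct roots in }F\}$$

has size $\Omega(q)$. We find $\pi$ by exhaustive search.

For $u\in U$, the *block* $A_u$ is the set of roots of $\pi+u$. The blocks are disjoint, and $\pi'$ has no zero on their union $A$.

Expand rational functions in powers of $1/t$, and write $R\equiv R'$ when $R-R'=O(t^{-4h})$. For $B\subseteq A$ and $\delta\in F$, let

$$R_B=\sum_{x\in B}\frac1{\pi'(x)(t+x)},\qquad \Lambda(\delta)=\frac{\delta}{\pi^2}+\frac{\delta^2}{\pi^3}.$$

The map $\Lambda$ is additive.

**Lemma 9**

(i) If $0<|B|<4h$, then $R_B\not\equiv0$.

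(ii) For $u,u'\in U$, we have $R_{A_u}+R_{A_{u'}}\equiv\Lambda(u+u')$.

(iii) If $0<|B|\le2h$ and $R_B\equiv\Lambda(\delta)$, then $\delta\ne0$ and $B=A_u\cup A_{u+\delta}$ for some $u$ with $u,u+\delta\in U$.

(iv) The classes of the functions $R_{\{x\}}$, for $x\in A$, span an $\mathbb F_2$-space of size at most $2q^{2h-1}$.

Parts (i) and (iv) are the usual distance and redundancy arguments for binary Goppa codes [17]. Choosing $\pi'$ as the denominator is what gives (ii) and (iii).

**Proof:** A nonzero rational function whose denominator has degree less than $4h$ is not $O(t^{-4h})$. The function $R_B$ has a simple pole at each point of $B$ and no other pole. This proves (i).

For every $u\in F$, the geometric series gives

$$\frac1{\pi+u}\equiv\frac1\pi+\Lambda(u).\tag{1}$$

For $u\in U$, partial fractions give $R_{A_u}=1/(\pi+u)$. This proves (ii).

In (iii), we have $\delta\ne0$ by (i). Choose a block $A_u$ that meets $B$, and let $B'$ be the symmetric difference of $B$ and $A_u$. Then $|B'|\le3h-2$. By (1),

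$$R_{B'}+\frac1{\pi+u+\delta}\equiv\Lambda(\delta)+\Lambda(u)+\Lambda(u+\delta)=0.$$

The left side has a denominator of degree at most $4h-2$, so it is the zero function. Comparing denominators in lowest terms gives $\pi+u+\delta=\prod_{x\in B'}(t+x)$. Hence $u+\delta\in U$ and $B'=A_{u+\delta}$. Since the two blocks are disjoint, $B$ is their union.

For (iv), the class of $R_{\{x\}}$ is given by its coefficients $x^e/\pi'(x)$, for $0\le e\le4h-2$. So every $\mathbb F_2$-linear functional on the span takes the values

$$\mathrm{Tr}\big(P(x)/\pi'(x)\big),\qquad x\in A,$$

for one of the $q^{4h-1}$ polynomials $P$ of degree at most $4h-2$.

In characteristic two a derivative has only even powers. Thus $\pi'=G^2$ for a nonzero $G\in F[t]$ of degree at most $(h-1)/2$. If $\deg P_0\le2h-1$, then $P=P_0^2+P_0G$ has degree at most $4h-2$. It gives the zero functional, because $P/\pi'=(P_0/G)^2+P_0/G$.

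The map $P_0\mapsto P$ is additive with kernel $\{0,G\}$, so its image has $q^{2h}/2$ elements. The number of distinct functionals, which equals the size of the span, is therefore at most $2q^{2h-1}$. □

### 4.3 The encoding

**Labels.** Since $\sum_{g\ne0}|U\cap(U+g)|=|U|(|U|-1)$, some $g\ne0$ has $|U\cap(U+g)|=\Omega(q)$. Fix such a $g$, and an additive subgroup $W\subset F$ of index two with $g\notin W$. The set

$$U_0=\{u\in W:\ u,\ u+g\in U\}$$

is half of $U\cap(U+g)$. So it has at least $\eta q$ elements, where $\eta>0$ depends only on $h$.

Choose $q=O(ms)$ so that $q\ge2^r$ and $\Gamma$ has at most $\eta q/2$ nodes. View $\mathbb F_2^r$ as a subspace of $F$.

We move the nodes to distinct elements of $U_0$, one color class at a time. At least $\eta q/2$ elements of $U_0$ are always free. By averaging, some translation takes at least an $\eta/2$ fraction of the unmoved nodes of the class to free elements. Move these nodes, give them a new color of their own, and repeat. Each class is finished in $O(\log m)$ rounds.

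Call the new position of $\nu$ its *label* $u(\nu)$. A new color determines both the old color and the translation used. Hence pairs with the same new type had the same old type, and we again have a layout. Its numbers of colors and of edge types are at most

$$L=O(sm^{2/s}\log^2m).$$

**Variables.** A node $\nu$ owns two blocks, $A_{u(\nu)}$ and $A_{u(\nu)+g}$, which we call $(\nu,0)$ and $(\nu,1)$. All these blocks are distinct. Each point $x$ of an owned block has a *point variable* $X_x$. One point in each block is designated its *leader*.

Each edge type $\kappa=(\{c,c'\},\delta)$ has $f$ *flag variables* $Z_{\kappa,1},\dots,Z_{\kappa,f}$. So does one additional type $\kappa=0$, which has offset $\delta=g$ and no colors.

**Vectors.** Choose binary vectors $[c]$, one for each color, and $[\kappa,j]$, one for each type and each $1\le j<f$. We require that any $k^2$ or fewer of them be linearly independent. A greedy choice achieves this in a space of size $L^{O(1)}$. We call these vectors *tags*.

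Give each variable a vector with two components, the first taken modulo $\equiv$:

$$\begin{aligned}
\mathbf v(X_x)&=(R_{\{x\}},\ [c(\nu)])&&\text{if $x$ is the leader of a block of }\nu,\\
\mathbf v(X_x)&=(R_{\{x\}},\ 0)&&\text{if $x$ is not a leader},\\
\mathbf v(Z_{\kappa,j})&=(0,\ [\kappa,j])&&\text{for }j<f,\\
\mathbf v(Z_{\kappa,f})&=\Big(\Lambda(\delta),\ [c]+[c']+\sum_{j<f}[\kappa,j]\Big).
\end{aligned}$$

For $\kappa=0$ we omit $[c]+[c']$. Let $\mathcal V$ be the $\mathbb F_2$-span of all these vectors. By Lemma 9(ii) and (iv), $|\mathcal V|\le2q^DL^{O(1)}$.

**The population.** There is one row for each extended row $w$ and each linear functional $\lambda$ on $\mathcal V$. In this row, first set every variable to $(-1)^{\lambda(\mathbf v)}$, where $\mathbf v$ is its vector. Then multiply the leader variable of each block $(\nu,1)$ by $w(\nu)$. The size of the population is a power of two, and

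$$N=O(|\mathcal V|)\le m^{D+O(1/s)}(\log m)^{O(1)}.$$

### 4.4 Analysis of the encoding

**Lemma 10** Let $T$ be a set of at most $k$ variables whose vectors sum to zero, and let $B$ be the set of points whose variables lie in $T$. Then $B$ is empty, or consists of the two blocks of one node, or consists of the blocks $(\nu,i)$ and $(\nu',i)$ for some edge $\nu\nu'$ of $\Gamma$ and some $i$.

**Proof:** Each variable carries at most $f+1\le k$ tags, so every tag occurs an even number of times in $T$. The tag $[\kappa,j]$ occurs only in $Z_{\kappa,j}$ and $Z_{\kappa,f}$. Hence $T$ contains all or none of the flags of each type.

Suppose that $T$ contains the flags of $\ell$ types, whose offsets sum to $\delta$. Then

$$R_B\equiv\Lambda(\delta),\qquad |B|\le k-\ell f.$$

If $\ell=0$, then $B$ is empty by Lemma 9(i), because $k<4h$.

Now let $\ell\ge1$ and $B\ne\emptyset$. Then $|B|\le k-f=2h$. By Lemma 9(iii), $B$ consists of two blocks $(\nu,i)$ and $(\nu',i')$ with

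$$u(\nu)+u(\nu')+(i+i')g=\delta.$$

In particular $|B|=2h$, which forces $\ell=1$. Recall that all labels lie in $W$ and that $g$ does not.

- If the type is $0$, then $\delta=g$. So $i\ne i'$ and $\nu=\nu'$.
- If the type is $(\{c,c'\},\delta)$, then $\delta\in W$. So $i=i'$ and $u(\nu)+u(\nu')=\delta$. Since $c\ne c'$, the color tags cancel only if $\{c(\nu),c(\nu')\}=\{c,c'\}$. The pair $\nu\nu'$ thus has the type of an edge, and is an edge. □

**Proof of Theorem 5 for $k\ge5$:** *Zero-knowledge.* Consider the product of a set $T$ of at most $k$ variables. If their vectors have a nonzero sum, averaging over $\lambda$ gives the moment $0$. Otherwise Lemma 10 shows that the moment is $1$, or $\mathbb E[w(\nu)]$ for a node, or $\mathbb E[w(\nu)w(\nu')]$ for an edge. We can tell which case holds, and we know all these values without the assignment. They define $S[T]$.

*The polynomial.* Let $z_{\nu,i}$ be the product of the variables in block $(\nu,i)$, and let $Z_\kappa$ be the product of the flags of type $\kappa$. For a node $\nu$, and for an edge $\nu\nu'$ of type $\kappa$, put

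$$Y_\nu=Z_0\,z_{\nu,0}\,z_{\nu,1},\qquad M_i=Z_\kappa\,z_{\nu,i}\,z_{\nu',i}\quad(i=0,1).$$

These monomials have degree $f+2h=k$, and $Y_\nu Y_{\nu'}=M_0M_1$ identically. By Lemma 9(ii), the vectors in each monomial sum to zero. So every row of the population has

$$Y_\nu=w(\nu),\qquad M_0=1.$$

Obtain $Q$ from $Q_1$ by replacing each linear term $\omega\,y_\nu$ with $\omega Y_\nu$, and each quadratic term $\omega\,y_\nu y_{\nu'}$ with

$$\omega M_1+|\omega|(1-M_0).$$

This expression is at least $\omega M_0M_1$, with equality when $M_0=1$. Hence $Q\ge Q_1(Y)\ge Q_0(Y)$ on all rows, and $Q=0$ on the population. The coefficients remain in $\frac14\mathbb Z$, and $\|Q\|\le3\|Q_1\|=O(ms)$.

*Decoding.* Substitute $Y_a$ for $y_a$ in the decoding monomials of the 2-encoding. These had degree 3, so they now have degree at most $3k$. The rows of the population decode correctly, and soundness follows from $Q\ge Q_0(Y)$.

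Since $q$, $L$ and $N$ are polynomial in $m$, every step takes polynomial time. □

## 5 Listing the possible individuals, and probability intervals

The algorithm combines two known ideas. The first is that a moment matrix constrains the support of a measure (see [16]). The second is that a set on which low-degree polynomials have small rank must be small. Sharper forms of the following lemma appear in [8, 12]; see also [18]. We include a short proof.

For the lemma and the algorithm, variables take values in $\{0,1\}$. Let $\psi(x)$ be the vector of all multilinear monomials of degree at most $d$, evaluated at $x$.

**Lemma 11** Let $Z\subseteq\{0,1\}^n$. If the vectors $\psi(x)$, for $x\in Z$, span a space of dimension at most $N$, then $|Z|\le N+2^\tau$, where $\tau=\lceil dN^{1/d}\rceil$.

**Proof:** Order the multilinear monomials by degree, and then lexicographically. Call a monomial *standard* if, as a function on $Z$, it is not a linear combination of earlier ones. There are $|Z|$ standard monomials, and at most $N$ of them have degree at most $d$.

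Multiplying a dependence by a new variable shows that multiples of nonstandard monomials are nonstandard. So the standard monomials form a family of sets that is closed under taking subsets.

This family has at most $N\le\binom\tau d$ members of size $d$. By the Kruskal–Katona theorem, a subset-closed family with at most $\binom\tau d$ members of size $d$ has at most $\binom\tau j$ members of each size $j\ge d$. Summing over $j$ gives the bound. □

**Proof of Theorem 2:** Let $M^{(i)}$ be the matrix indexed by subsets of $\{1,\dots,i\}$ of size at most $d$. Its $(I,J)$ entry is the probability, according to $S$, that all variables in $I\cup J$ equal 1.

If a measure satisfies $S$, then $M^{(i)}=\mathbb E[\psi\psi^{\mathsf T}]$, where $\psi=\psi(x_1,\dots,x_i)$. The column space of $M^{(i)}$ is then the span of these vectors over the support. So if $M^{(n)}$ has rank greater than $N$, we report that no measure on at most $N$ points satisfies $S$.

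Otherwise every $M^{(i)}$ has rank at most $N$. Let $Z_0$ contain the empty string. Let $Z_i$ consist of those one-bit extensions $x$ of strings in $Z_{i-1}$ for which $\psi(x)$ lies in the column space of $M^{(i)}$.

By Lemma 11, each $Z_i$ has size $2^{O(N^{1/d})}$. By induction on $i$, the set $Z_n$ contains the support of every measure satisfying $S$. Consistency, and the two ends of a probability interval, are now linear programs with one unknown for each element of $Z_n$. □

**Proof of Theorem 4(b):** Suppose that the prover tosses at most $d\log_2m-c$ coins for all large $m$. Given a formula, compute the simulator's $k$-wise statistics, and reject if the computation fails. Run Theorem 2 with $N=\lceil2^{-c}m^d\rceil$. Accept if it lists a proof that the verifier accepts with probability at least $\beta$.

For a satisfiable formula the list contains all the honest proofs, and one of them is accepted with probability at least $\beta$. For an unsatisfiable formula no proof is. The running time is $2^{O(2^{-c/d}m)}\,\mathrm{poly}(m)$, which contradicts ETH for a large constant $c$. □

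**Proof of Theorem 3:** We add an escape variable, as in Section 5 of [14]. Write the $j$th clause of $\varphi$ as $\ell_j\vee C_j$, where $\ell_j$ is a literal. Replace it by

$$(e_j\vee\ell_j\vee a_j)\wedge(\neg a_j\vee C_j),$$

with new variables $e_j$ and $a_j$, and add clauses stating that $e_j=e_{j+1}$. The new formula $\varphi^*$ has $O(m)$ clauses and bounded occurrences. It is satisfied by setting every $e_j=1$ and every $a_j=0$. It has a satisfying assignment with $e_1=0$ exactly when $\varphi$ is satisfiable.

Encode $\varphi^*$ with the parameters used for Theorem 1(a). Output the population built from a known satisfying assignment with $e_1=1$, together with its statistics $S$. The event $E$ is that a row decodes to $e_1=0$. It specifies the parity of at most $3k$ variables, and it has probability $0$ in this population.

Every measure satisfying $S$ has $\mathbb E[Q]=0$. By soundness, each row in its support decodes to a satisfying assignment of $\varphi^*$. So if $\varphi$ is unsatisfiable, the interval of $E$ is $[0,0]$.

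If $\varphi$ is satisfiable, an assignment with $e_1=0$ gives a second population with the same statistics, in which $E$ always holds. Mixing the two populations gives the interval $[0,1]$. An algorithm with the stated running time would therefore decide 3SAT in time $2^{o(m)}$. □

## 6 Open Questions

The main question left open is the right power of $N$ when $k\equiv0,1\pmod4$. For $k=4$ it lies between $1/3$ and $1/2$ under ETH. Our construction divides $D+1$ points into two equal blocks, which is why $D$ must be odd.

For $k\ge5$, the gap $\epsilon$ in Theorem 1(b) shrinks with $\theta$, and Theorem 1(a) loses logarithmic factors. We do not know whether either loss is necessary.

## References

[1] N. Alon, L. Babai, A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms 7, 1986.

[2] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

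[3] E. Ben-Sasson, M. Sudan, *Short PCPs with polylog query complexity*, SIAM J. Comput. 38, 2008.

[4] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, R. Smolensky, *The bit extraction problem or t-resilient functions*, FOCS 1985.

[5] J. De Loera, S. Onn, *The complexity of three-way statistical tables*, SIAM J. Comput. 33, 2004.

[6] I. Dinur, *The PCP theorem by gap amplification*, J. ACM 54, 2007.

[7] C. Dwork, U. Feige, J. Kilian, M. Naor, S. Safra, *Low communication 2-prover zero-knowledge proofs for NP*, Crypto 1992.

[8] A. Golovnev, Z. Guo, P. Hatami, S. Nagargoje, C. Yan, *Hilbert functions and low-degree randomness extractors*, RANDOM 2024.

[9] V. Goyal, Y. Ishai, Y. Song, *Private circuits with quasilinear randomness*, Eurocrypt 2022.

[10] T. Gur, J. O'Connor, N. Spooner, *A zero-knowledge PCP theorem*, STOC 2025; arXiv:2411.07972.

[11] R. Impagliazzo, R. Paturi, F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. Syst. Sci. 63, 2001.

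[12] P. Keevash, B. Sudakov, *Set systems with restricted cross-intersections and the minimum rank of inclusion matrices*, SIAM J. Discrete Math. 18, 2005.

[13] J. Kilian, *Founding cryptography on oblivious transfer*, STOC 1988.

[14] J. Kilian, M. Naor, *On the complexity of statistical reasoning*, Israel Symposium on Theory of Computing and Systems, 1995; revised 1998.

[15] D. Koller, N. Megiddo, *Constructing small sample spaces satisfying given constraints*, STOC 1993.

[16] M. Laurent, *Sums of squares, moment matrices and optimization over polynomials*, in Emerging Applications of Algebraic Geometry, Springer, 2009.

[17] F. J. MacWilliams, N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977, Chapter 12.

[18] Z. Nie, A. Y. Wang, *Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry*, J. Combin. Theory Ser. A 134, 2015.

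[19] C. Papadimitriou, M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. Syst. Sci. 43, 1991.

[20] I. Park, C. Fan, *Zero knowledge for free up to linear query bounds: quasilinear-size constant-query zero-knowledge PCPs*, arXiv:2610.29066, 2026.

[21] I. Pitowsky, *Correlation polytopes: their geometry and complexity*, Math. Programming 50, 1991.

[22] A. Polishchuk, D. Spielman, *Nearly-linear size holographic proofs*, STOC 1994.

[23] L. Schulman, *Sample spaces uniform on neighborhoods*, STOC 1992.

[24] N. Tatti, *Computational complexity of queries based on itemsets*, Inform. Process. Lett. 98, 2006.
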